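# A step size barrier for extragradient methods with conjugate gradient-type directions

Claude

*Autonomous unpublished manuscript*

ABSTRACT. In this paper, we ask how large the constant step size $\lambda$ of an extragradient method can be when its predictor uses a conjugate gradient-type direction. By this we mean the negative of the current operator value plus any linear combination of earlier operator values and displacements. We construct one linear, monotone, $L$-Lipschitz problem in an infinite-dimensional Hilbert space on which all such methods, adaptive or not, diverge exponentially for $\lambda>3\sqrt3/(4L)$. This constant is exact for unconstrained affine problems. For each smaller $\lambda$, one direction with periodic coefficients gives strong convergence on all solvable, monotone, $L$-Lipschitz problems of this kind. For solvable nonlinear monotone $L$-Lipschitz problems on arbitrary closed convex sets, we show that a three-term direction gives weak convergence with a step slightly larger than the classical bound $1/L$. The exact threshold for this wider class is left open.

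2020 *Mathematics Subject Classification.* 47J25, 65K15, 30C85.

Key words and phrases. *Conjugate Gradient; Extragradient Method; Logarithmic Capacity; Variational Inequality.*

## 1. Introduction

In this paper, we study the step sizes with which extragradient methods can solve the variational inequality problem (VIP)

$$\text{find } x^*\in C \text{ such that } \langle W(x^*),y-x^*\rangle\ge0,\quad \forall y\in C. \tag{1.1}$$

Here $H$ is a real Hilbert space, $C\subset H$ is closed and convex, and $W:C\to H$ is monotone and $L$-Lipschitz. Korpelevich [11] introduced the extragradient method (EGM)

$$\begin{cases} y_j=P_C(x_j-\lambda W(x_j)),\\ x_{j+1}=P_C(x_j-\lambda W(y_j)).\end{cases} \tag{1.2}$$

It converges weakly if a solution exists and $\lambda\in(0,1/L)$. The operator $W(x)=Lx$ shows that this range is exact for (1.2). The bound $1/L$ also underlies the recent analyses [4, 8, 18].

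For minimizing $f$ over a fixed point set, Iiduka [10] used three-term conjugate gradient directions

$$d_{j+1}=-\nabla f(x_{j+1})+\beta_jd_j-\gamma_jz_j, \tag{1.3}$$

where $z_j$ is an auxiliary vector. Arzuka, Chaipunya and Kumam [1] brought a two-term direction into the predictor of the EGM:

$$\begin{cases} d_{j+1}=-W(x_j)+\Theta_jd_j,\qquad \Theta_j=\Gamma_j/\max\{\|d_j\|,\psi\},\\ y_j=P_C(x_j+\lambda d_{j+1}),\\ x_{j+1}=P_C(x_j-\lambda W(y_j)),\end{cases} \tag{1.4}$$

where $d_0=-W(x_0)$, $\psi>0$, $\Gamma_j\in[0,1)$ and $\sum_j\Gamma_j<\infty$. For a constant step, their theorem gives weak convergence when $\lambda<1/(\sqrt3L)$. A self-adaptive subgradient version appears in [2].

On the other hand, linear test problems have been used to locate the sharp parameter ranges of individual schemes, see [15, 17]. Azizian et al. [3] related optimal convergence rates to the shape of the spectrum. Shugart and Altschuler [16] used the conformal map of a half-disc to bound the rate of all Krylov methods on affine monotone equations.

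**Remark 1.1.** *A counterexample for one scheme says nothing about another choice of conjugate parameters, and a lower bound on the rate does not exclude convergence. These results therefore leave two questions open. Can a conjugate gradient-type direction carry the step size past $1/L$? Is there a step size that no such direction can pass?*

We answer both questions affirmatively. We allow $\Theta_jd_j$ in (1.4) to be replaced by any linear combination of earlier operator values and displacements, and we prove the following.

1. There is a single linear problem, with unique solution $0$, on which every such method satisfies
$$\|x_n\|\ge|\kappa|\Big(\frac{4\lambda L}{3\sqrt3}\Big)^{2n}\|x_0\|,\qquad n\ge1,$$
where $d_1=-\kappa W(x_0)$ and $\kappa\ne0$. Hence no choice of direction improves the bound of [1] by a factor greater than $9/4$.
2. For unconstrained affine problems, every $\lambda<3\sqrt3/(4L)$ can be used with a suitable direction.
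3. For all solvable problems (1.1), a three-term direction permits every $\lambda\le(1+\varepsilon)/L$. Here $\varepsilon>0$ is an absolute constant, which we do not compute.

The link between monic polynomials of an operator and logarithmic capacity is classical [9, 13], and the closest use of the half-disc is in [16]. The number $3\sqrt3/4$ also occurs there, in a convergence rate governed by the Green function near the origin. Our barrier is governed by its behaviour at infinity. To our knowledge, the third result is the first for a method of this form that covers all monotone Lipschitz problems with a constant step above $1/L$.

The paper is organized as follows. Section 2 gathers the tools we need. Section 3 describes the class of algorithms and proves the three results. Section 4 gives two examples for the two-term direction, Section 5 treats quadratic minimization and bilinear games, and Section 6 concludes.

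## 2. Preliminaries

We write $S=\mathrm{VIP}(W,C)$ for the solution set of (1.1) and $N_C(x)$ for the normal cone of $C$ at $x$. Recall that $z-P_C(z)\in N_C(P_C(z))$. By Minty's lemma, a point $w\in C$ lies in $S$ if and only if $\langle W(z),z-w\rangle\ge0$ for all $z\in C$. In particular, $S$ is closed and convex.

**Definition 2.1.** *A set $K\subset\{z\in\mathbb C:\operatorname{Re}z\ge0\}$ is admissible if it is compact, convex, symmetric about the real axis, and contains $0$ and at least one other point. The class $\mathcal A(K)$ consists of the problems with $C=H$ and $W(x)=A(x-x^*)$, where $A$ is a bounded linear operator whose complexification has numerical range in $K$.*

The half-disc $D_L=\{z:|z|\le L,\ \operatorname{Re}z\ge0\}$ is admissible. The class $\mathcal A(D_L)$ contains every solvable, affine, monotone, $L$-Lipschitz problem with $C=H$.

Let $K$ be compact and convex, with more than one point. There is a unique conformal map $\Psi$ of $\{|w|>1\}$ onto $\mathbb C\setminus K$ with $\Psi(w)=\gamma w+O(1)$ at infinity and $\gamma>0$. The number $\gamma=\operatorname{cap}K$ is the logarithmic capacity of $K$. It satisfies $\operatorname{cap}(a+\lambda K)=|\lambda|\operatorname{cap}K$.

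**Lemma 2.1.** *With this notation, the following hold.*

(i) *[14, Section 3.3] The equilibrium measure $\nu$ of $K$ is a probability measure on $K$ without atoms, and $\int\log|z-\zeta|\,d\nu(z)\ge\log\gamma$ for all $\zeta\in\mathbb C$.*

(ii) *[14, Section 5.5] The Fekete polynomials $q_n$ are monic of degree $n$ and have their zeros in $K$. They satisfy $\max_K|q_n|^{1/n}\to\gamma$, and $|q_n(\Psi(w))|^{1/n}\to\gamma|w|$ locally uniformly for $|w|>1$.*

(iii) *[12] $|\Psi'(w)|\le2\gamma$ for $|w|>1$.*

We recall the short argument for (iii). Convexity gives $\operatorname{Re}(1+w\Psi''/\Psi')>0$. The Herglotz formula then gives $\Psi'(w)=\gamma\exp\big(2\int\log(1-\xi/w)\,d\tau(\xi)\big)$ for a probability measure $\tau$ on the unit circle. Since $\Psi'$ has no $1/w$ term, $\int\xi\,d\tau=0$. By Jensen's inequality, $|\Psi'(w)|\le\gamma\int|1-\xi/w|^2d\tau=\gamma(1+|w|^{-2})$.

**Lemma 2.2.** $\operatorname{cap}D_L=4L/(3\sqrt3)$.

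*Proof.* Let $L=1$. We use the classical map, as in [16, Lemma 2.12]. Put $u=\big(\frac{z-i}{z+i}\big)^{2/3}$, taking the argument of the fraction in $(-\pi/2,\pi)$. This sends the exterior of $D_1$ onto the half-plane $-\pi/3<\arg u<2\pi/3$, and sends $\infty$ to $1$. Hence $\Psi^{-1}(z)$ is a unimodular multiple of $(u-e^{-2\pi i/3})/(u-1)$. Since $|u-1|\sim4/(3|z|)$ at infinity, we get $|\Psi^{-1}(z)|\sim3\sqrt3|z|/4$. □

**Lemma 2.3.** *Let $K$ and $A$ be as in Definition 2.1. Let $p_n$ be real polynomials that are uniformly bounded on $K$ and satisfy $\max_K|zp_n(z)|\to0$. Then $p_n(A)x\to0$ for all $x\perp\ker A$.*

*Proof.* The Crouzeix–Palencia theorem [6] states that $\|q(A)\|$ is at most $1+\sqrt2$ times the supremum of $|q|$ on the numerical range, for every polynomial $q$. Thus $\sup_n\|p_n(A)\|<\infty$ and $\|p_n(A)A\|\to0$. So $p_n(A)x\to0$ for all $x\in\overline{\operatorname{ran}A}=(\ker A^*)^\perp$.

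If $Ax=0$ or $A^*x=0$, then $\langle(A+A^*)x,x\rangle=0$. Since $A+A^*$ is positive semidefinite, this gives $(A+A^*)x=0$. Hence $\ker A^*=\ker A$. □

The next inequality is of the type introduced by Zarantonello [19].

**Lemma 2.4.** *Let $F:C\to H$ be $\ell$-Lipschitz, and let $z=(1-s)x+sy$ with $x,y\in C$ and $s\in(0,1)$. Then*
$$\|F(z)-(1-s)F(x)-sF(y)\|^2\le s(1-s)\big(\ell^2\|x-y\|^2-\|F(x)-F(y)\|^2\big).$$

*Proof.* The left side equals
$$(1-s)\|F(z)-F(x)\|^2+s\|F(z)-F(y)\|^2-s(1-s)\|F(x)-F(y)\|^2.$$
Apply the Lipschitz bound to the first two terms. □

**Lemma 2.5.** *Let $S\subset H$ be nonempty, closed and convex. Suppose that $\|x_{j+1}-w\|^2\le\|x_j-w\|^2+\alpha_j$ for all $w\in S$, where $\alpha_j\ge0$ and $\sum_j\alpha_j<\infty$. Then $P_S(x_j)$ converges strongly to some $\pi\in S$. If all weak cluster points of $\{x_j\}$ lie in $S$, then $x_j\rightharpoonup\pi$.*

*Proof.* The first claim is [1, Lemma 3.4]; see also [5]. The sequence $\{x_j\}$ is bounded. If $w\in S$ is a weak cluster point, passing to the limit along a subsequence in $\langle w-P_S(x_j),x_j-P_S(x_j)\rangle\le0$ gives $w=\pi$. □

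## 3. Convergence

We work under the following conditions.

**Assumption:**

$(A_1)$ $C$ is a nonempty closed convex subset of $H$.

$(A_2)$ $W:C\to H$ is monotone and $L$-Lipschitz.

$(A_3)$ $S=\mathrm{VIP}(W,C)\neq\emptyset$.

---

**Algorithm 1:** The extragradient method with a general conjugate gradient-type direction.

**Initialization:** Take $x_0\in C$, steps $\lambda_j>0$ and a real number $\kappa\ne0$. Set $j=0$.

**Step 1:** If $j=0$, put $d_1=-\kappa W(x_0)$. Otherwise choose any
$$m_j\in M_j:=\operatorname{span}\{W(x_i),\,W(y_i),\,y_i-x_i,\,x_{i+1}-x_i:\ 0\le i<j\}$$
and put $d_{j+1}=-W(x_j)+m_j$.

**Step 2:** Put $y_j=P_C(x_j+\lambda_jd_{j+1})$.

**Step 3:** Put $x_{j+1}=P_C(x_j-\lambda_jW(y_j))$. Increase $j$ by one and return to Step 1.

---

**Remark 3.2.** *By induction, $d_1,\dots,d_j\in M_j$. Thus Algorithm 1 includes (1.4), with $\kappa=1+\Theta_0$. It also includes the two-term direction with any other real parameters $\Theta_j$, $j\ge1$, such as those of Fletcher–Reeves or Polak–Ribière. The choice of $m_j$ may be random, may use unlimited memory, and may use full knowledge of $W$.*

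We begin with the lower bound.

**Theorem 3.1.** *Let $K$ be admissible, with capacity $\gamma$ and equilibrium measure $\nu$.*

(i) *Let $C=H=L^2(\nu;\mathbb C)$, with the real inner product $\operatorname{Re}\int x\bar y\,d\nu$. Let $W(x)(z)=zx(z)$ and $x_0\equiv1$. This problem belongs to $\mathcal A(K)$, has the unique solution $0$, and satisfies $\|W\|\le\max_K|z|$. Every run of Algorithm 1 on it satisfies*
$$\|x_n\|\ge|\kappa|\prod_{j=0}^{n-1}(\lambda_j\gamma)^2,\qquad n\ge1. \tag{3.5}$$

(ii) *Suppose that $\lambda_j=\lambda$, and that $\kappa$ and the coefficients defining each $m_j$ are fixed independently of the problem. Then there is $\mu\in K$ such that the planar problem $C=H=\mathbb C$, $W(x)=\mu x$, $x_0=1$ satisfies $\limsup_n|x_n|^{1/(2n)}\ge\lambda\gamma$.*

*Proof.* (i) The complexification of $W$ is normal. Its spectrum is the union of $\operatorname{supp}\nu$ and the reflection of this set in the real axis. So its numerical range lies in $K$, and the norm bound holds. Since $\nu(\{0\})=0$, the operator $W$ is injective.

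We claim that, for $j\ge1$, the function $x_j$ is a polynomial of degree $2j$ with leading coefficient $a_j=\kappa\prod_{i<j}\lambda_i^2$, and that $M_j$ consists of polynomials of degree at most $2j$. This holds for $j=1$, because
$$y_0=1-\kappa\lambda_0z,\qquad x_1=1-\lambda_0z+\kappa\lambda_0^2z^2.$$
Suppose it holds for $j$. Whatever $m_j$ is, the polynomial $y_j=x_j-\lambda_jzx_j+\lambda_jm_j$ has leading term $-\lambda_ja_jz^{2j+1}$. Hence $x_{j+1}=x_j-\lambda_jzy_j$ has leading term $\lambda_j^2a_jz^{2j+2}$. The new generators of $M_{j+1}$ have degree at most $2j+2$, which proves the claim.

Write $x_n(z)=a_n\prod_{k=1}^{2n}(z-\zeta_k)$. Jensen's inequality and Lemma 2.1(i) give
$$\|x_n\|\ge\exp\int\log|x_n|\,d\nu\ge|a_n|\gamma^{2n},$$
which is (3.5).

(ii) As the coefficients are fixed, the $n$-th iterate for the planar problem is the value $x_n(\mu)$ of the polynomial from (i). Let $\hat\zeta_k$ be the point of $K$ nearest to $\zeta_k$, and put
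$$U_n(z)=\frac1{2n}\sum_{k=1}^{2n}\log|z-\hat\zeta_k|.$$
For $z\in K$, convexity gives $|z-\hat\zeta_k|\le|z-\zeta_k|$. Therefore $|x_n(z)|^{1/(2n)}\ge|\kappa|^{1/(2n)}\lambda e^{U_n(z)}$.

We have $U_n\le\log\operatorname{diam}K$ on $K$ and $\int U_n\,d\nu\ge\log\gamma$. Fatou's lemma gives $\int\limsup_nU_n\,d\nu\ge\log\gamma$. Hence $\limsup_nU_n(\mu)\ge\log\gamma$ for some $\mu\in K$. □

To show that the barrier $\lambda\gamma=1$ is exact, we need a monic polynomial that is small on $\lambda K$. Step 3 also prescribes its value and derivative at the origin. The next lemma meets all of these requirements.

**Lemma 3.6.** *Let $K$ be admissible with $\gamma=\operatorname{cap}K<1$. Then there are $N\ge2$ and a real monic polynomial $p$ of degree $2N$ such that*
$$p(0)=1,\qquad p'(0)=-N,\qquad|p(z)|<1\quad\forall z\in K\setminus\{0\}. \tag{3.6}$$

*Proof.* Since $\gamma<1$, we can fix $\rho>1$ with $\gamma(\rho-1)<\log\rho$. The curve $\Lambda=\Psi(\{|w|=\rho\})$ surrounds $K$. Integrating Lemma 2.1(iii) along radii, we get
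$$-\operatorname{Re}\zeta\le\operatorname{dist}(\zeta,K)\le2\gamma(\rho-1)<2\log\rho,\qquad\zeta\in\Lambda.$$
Thus, for small $\varepsilon>0$, the function $\varphi(z)=\exp(-z+\varepsilon z^2)$ satisfies $\max_\Lambda|\varphi|<\rho^2$. We also require $2\varepsilon\max_K|z|\le1$. For $z\in K$ with $\xi=\operatorname{Re}z$, we then have
$$\log|\varphi(z)|=-\varepsilon|z|^2-\xi(1-2\varepsilon\xi)\le-\varepsilon|z|^2.$$
As $K$ is bounded, there is $c_1>0$ such that
$$|\varphi(z)|^N\le1-c_1|z|^2,\qquad z\in K,\ N\ge1. \tag{3.7}$$

Let $\omega_N(z)=z^2q_{2N-2}(z)$, with $q_n$ as in Lemma 2.1(ii). Let $I_N$ be the polynomial of degree less than $2N$ that interpolates $\varphi^N$ at the zeros of $\omega_N$, counted with multiplicity. Put $\tilde p=I_N+\omega_N$. This polynomial is monic of degree $2N$, with $\tilde p(0)=1$ and $\tilde p'(0)=-N$. Hermite's remainder formula gives
$$\tilde p(z)-\varphi(z)^N=\omega_N(z)\Big(1-\frac1{2\pi i}\oint_\Lambda\frac{\varphi(\zeta)^N\,d\zeta}{\omega_N(\zeta)(\zeta-z)}\Big),\qquad z\in K.$$
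Hence $|\tilde p(z)-\varphi(z)^N|\le e_N|z|^2$ on $K$, where
$$e_N=\max_K|q_{2N-2}|\Big(1+c_2\frac{\max_\Lambda|\varphi|^N}{\min_\Lambda|q_{2N-2}|}\Big)$$
and $c_2$ does not depend on $N$. By Lemma 2.1(ii),
$$\limsup_Ne_N^{1/N}\le\max\big\{\gamma^2,\ \rho^{-2}\max_\Lambda|\varphi|\big\}<1.$$
Choose $N\ge2$ with $e_N<c_1$. By (3.7), $\tilde p$ satisfies (3.6). Since $K$ is symmetric, so does the real monic polynomial $p(z)=\frac12\big(\tilde p(z)+\overline{\tilde p(\bar z)}\big)$. □

It is now enough to add a memory term to the EGM once every $N$ iterations.

**Theorem 3.2.** *Let $K$ be admissible and $0<\lambda<1/\operatorname{cap}K$. There are $N\ge2$ and real numbers $\beta_i,\delta_i$, depending only on $\lambda K$, with the following property. In Algorithm 1, take $\lambda_j=\lambda$, $\kappa=1$,*
$$m_{kN+N-1}=\sum_{i=0}^{N-2}\big(\beta_iW(x_{kN+i})+\delta_iW(y_{kN+i})\big),\qquad k\ge0, \tag{3.8}$$
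*and $m_j=0$ for all other $j$. Then $\{x_j\}$ converges strongly to $P_S(x_0)$ for every problem in $\mathcal A(K)$ and every $x_0$.*

*Proof.* Apply Lemma 3.6 to $\lambda K$, and put $E(z)=1-z+z^2$. The polynomials $E^N$ and $p$ are monic of degree $2N$, and they have the same value and derivative at $0$. Hence $E^N-p=z^2s$ for a real polynomial $s$ of degree at most $2N-3$.

The polynomials $E^i$ and $(1-z)E^i$, for $0\le i\le N-2$, have degrees $0,1,\dots,2N-3$. We can therefore define $\beta_i$ and $\delta_i$ by
$$s=\sum_{i=0}^{N-2}\big(\beta_iE^i+\delta_i(1-z)E^i\big).$$

We may take $x^*=P_S(x_0)$, so that $x_0-x^*\perp\ker A$. Put $B=\lambda A$ and $e=x_{kN}-x^*$. The first $N-1$ iterations of a cycle are those of the EGM, so
$$x_{kN+i}-x^*=E(B)^ie\quad(i\le N-1),\qquad y_{kN+i}-x^*=(I-B)E(B)^ie\quad(i\le N-2).$$
By (3.8), $\lambda m_{kN+N-1}=Bs(B)e$. Consequently,
$$x_{(k+1)N}-x^*=\big(E(B)^N-B^2s(B)\big)e=p(B)e.$$
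By (3.6), $|p^k|\le1$ on $\lambda K$ and $zp(z)^k\to0$ uniformly there. Lemma 2.3 gives $x_{kN}\to x^*$. The formula for $x_{kN+i}$ then gives convergence of the whole sequence. □

Taking $K=D_L$ in Theorems 3.1 and 3.2 and using Lemma 2.2, we obtain the main conclusion.

**Corollary 3.1.** *Let $\lambda_j=\lambda$. Some choice of directions makes Algorithm 1 converge strongly to a solution, from every starting point, on all affine problems with $C=H$ satisfying $(A_1)$–$(A_3)$ if and only if*
$$\lambda<\frac{3\sqrt3}{4L}.$$
*If $\lambda>3\sqrt3/(4L)$, then on one such problem and starting point every choice gives $\|x_j\|\to\infty$, so weak convergence fails too.*

**Remark 3.3.** *Strong monotonicity with an unspecified modulus does not remove the barrier. The proof of Theorem 3.1 does not use $0\in K$. For $K=\delta L+(1-\delta)D_L$ with $0<\delta<1$, it gives an $L$-Lipschitz, $\delta L$-strongly monotone operator with $\gamma=(1-\delta)4L/(3\sqrt3)$.*

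*The barrier does depend on the coefficient of $-W(x_j)$ being one, as it is in (1.4). If that coefficient is $\kappa_j\neq0$, the same proof gives (3.5) with $\prod_{j<n}|\kappa_j|$ in place of $|\kappa|$.*

We now turn to nonlinear operators and general feasible sets.

---

**Algorithm 2:** The extragradient method with a three-term direction.

Take $\theta>0$. Run Algorithm 1 with $\lambda_j=\lambda$, $\kappa=1$ and
$$d_{j+1}=-W(x_j)+\frac\theta\lambda\big((x_{j-1}-y_{j-1})+8(x_{j-1}-x_j)\big),\qquad j\ge1. \tag{3.9}$$

---

For $C=H$, this direction is $-W(x_j)-\theta d_j+8\theta W(y_{j-1})$. It has the form (1.3) with negative parameters. Negative momentum was used to stabilize gradient methods for games in [7].

Put $F=\lambda W$ and fix $\ell\ge\lambda L$. We use the notation
$$r_j=x_j-y_j,\qquad c_j=x_{j+1}-y_j,\qquad b_j=r_j-c_j=x_j-x_{j+1},$$
$$u_j=F(x_j)-F(y_j),\qquad v_j=F(x_{j+1})-F(y_j),\qquad g_{j+1}=b_j+v_j.$$
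For $j\ge1$, let $h_j=\theta(r_{j-1}+8b_{j-1})$ and
$$\sigma_j=(\ell^2\|r_j\|^2-\|u_j\|^2)+(\ell^2\|c_j\|^2-\|v_j\|^2)+2\langle u_j-v_j,b_j\rangle+\|u_j-c_j\|^2+\|g_j-r_j\|^2.$$
Each of these five terms is nonnegative, by $(A_2)$.

The next lemma combines Korpelevich's estimate with the residual estimate of Cai, Oikonomou and Zheng [4] (see [8] for $C=H$). We retain the remainders and the effect of $h_j$.

**Lemma 3.7.** *For $w\in S$ and $j\ge1$,*
$$\|x_{j+1}-w\|^2+\|g_{j+1}\|^2\le\|x_j-w\|^2+\|g_j\|^2-\sigma_j+(\ell^2-1)(\|r_j\|^2+\|c_j\|^2)-4\langle h_j,c_j\rangle. \tag{3.10}$$

*Proof.* We omit the index $j$ on $r,c,b,u,v,h,g$. The projections that define $x_j$, $y_j$ and $x_{j+1}$ give
$$n_1=g-F(x_j)\in N_C(x_j),\quad n_2=r+h-F(x_j)\in N_C(y_j),\quad n_3=b-F(y_j)\in N_C(x_{j+1}).$$
Using $n_3$, Minty's lemma and $n_2$, in this order, we get
$$\langle b,x_{j+1}-w\rangle\ge\langle F(y_j),x_{j+1}-w\rangle\ge\langle F(y_j),c\rangle\ge\langle r+h-u,c\rangle.$$
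Therefore
$$\begin{aligned}\|x_{j+1}-w\|^2-\|x_j-w\|^2&=-2\langle b,x_{j+1}-w\rangle-\|b\|^2\\&\le-(\|r\|^2-\|u\|^2)-\|u-c\|^2-2\langle h,c\rangle.\end{aligned} \tag{3.11}$$

Next, the inequality $\langle n_1,-r\rangle+\langle n_2,c\rangle+\langle n_3,b\rangle\le0$ reads
$$\langle g,r\rangle\ge\langle r+h,c\rangle+\|b\|^2+\langle u,b\rangle.$$
Since $\|g\|^2=\|g-r\|^2+2\langle g,r\rangle-\|r\|^2$, it follows that
$$\|g\|^2\ge\|g-r\|^2+\|c\|^2+\|b\|^2+2\langle u,b\rangle+2\langle h,c\rangle.$$
Subtracting this from $\|g_{j+1}\|^2=\|b+v\|^2$ gives
$$\|g_{j+1}\|^2-\|g\|^2\le-(\|c\|^2-\|v\|^2)-2\langle u-v,b\rangle-\|g-r\|^2-2\langle h,c\rangle. \tag{3.12}$$
The sum of (3.11) and (3.12) is (3.10). □

When $\ell=1$, the quantity $\sigma_j$ can vanish far from a solution. We show that the last term of (3.10) supplies a decrease in that situation. The proof uses monotonicity at points between the iterates, where the algorithm does not evaluate $W$.

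**Lemma 3.8.** *There is an absolute constant $Q\ge1$ with the following property. Let $1\le\ell^2\le1+1/Q$, and let $F:C\to H$ be monotone and $\ell$-Lipschitz. For $x,y,x',y'\in C$ and $c'\in H$, put*
$$r=x-y,\quad c=x'-y,\quad b=r-c,\quad r'=x'-y',$$
$$u=F(x)-F(y),\quad v=F(x')-F(y),\quad u'=F(x')-F(y'),$$
*and*
$$\begin{aligned}\sigma={}&(\ell^2\|r\|^2-\|u\|^2)+(\ell^2\|c\|^2-\|v\|^2)+(\ell^2\|r'\|^2-\|u'\|^2)\\&+2\langle u-v,b\rangle+\|u-c\|^2+\|u'-c'\|^2+\|b+v-r'\|^2.\end{aligned}$$
*Then*
$$\langle r+8b,c'\rangle+Q\sigma\ge\tfrac14(\|r'\|^2+\|c'\|^2). \tag{3.13}$$

*Proof.* All seven terms of $\sigma$ are nonnegative. Put $f=v-u=F(x')-F(x)$. We first record two further relations. The Lipschitz bound at $y$ and $y'$ gives
$$\|v-u'\|\le\ell\|c-r'\|. \tag{3.14}$$
Let $(e,k)$ be either $(c,v)$ or $(r',u')$, and let $s\in(0,1)$. The point $z=x'-se$ lies in $C$. By Lemma 2.4, $\|F(z)-F(x')+sk\|^2\le\ell^2\|e\|^2-\|k\|^2$. Since $x-z=b+se$, monotonicity at $x$ and $z$ gives
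$$\langle sk-f,b+se\rangle+\big(\ell^2\|e\|^2-\|k\|^2\big)^{1/2}\|b+se\|\ge0. \tag{3.15}$$

Suppose that, for each $Q=n\in\mathbb N$, some data violate (3.13). The vectors $r,c,r',c'$ are then not all zero. All the relations above are homogeneous in the seven vectors $r,c,r',c',u,v,u'$, so we may rescale them to have
$$\|r\|^2+\|c\|^2+\|r'\|^2+\|c'\|^2=1.$$
The vectors $u,v,u'$ are then bounded as well. Map the span of the seven vectors isometrically into $\mathbb R^7$, and pass to a convergent subsequence. The failure of (3.13) shows that $n\sigma$ stays bounded. Hence the limit vectors satisfy $\sigma=0$, (3.14), and (3.15) for every $s$, all with $\ell=1$. They also satisfy
$$\langle r+8b,c'\rangle\le\tfrac14(\|r'\|^2+\|c'\|^2). \tag{3.16}$$

In the limit each term of $\sigma$ vanishes, so
$$u=c,\quad u'=c',\quad\|r\|=\|c\|=\|v\|,\quad\|r'\|=\|c'\|,\quad\langle f,b\rangle=0,\quad r'=b+v=r+f.$$
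In particular, $\langle v,b\rangle=\langle c,b\rangle$, and so $\|r'\|=\|b+v\|=\|b+c\|=\|r\|$. Thus $r,c,r',c'$ all have norm $1/2$. The equalities $\|c+b\|=\|c+f\|=\|c\|$ and $\|r'-f\|=\|r'\|$ give
$$\langle v,b\rangle=-\tfrac12\|b\|^2,\qquad\langle f,c\rangle=-\tfrac12\|f\|^2,\qquad\langle f,r'\rangle=\tfrac12\|f\|^2.$$

The square root in (3.15) is now zero. Dividing by $s$ and letting $s\to0$, we get $\langle k,b\rangle\ge\langle f,e\rangle$. For the two choices of $(e,k)$, this says
$$\|b\|\le\|f\|,\qquad\langle c',b\rangle\ge\tfrac12\|f\|^2.$$
Since $c-r'=-(b+f)$ and $v-r=f-b$, inequality (3.14) gives
$$\|c'-r\|\le\|c'-v\|+\|v-r\|\le\|f+b\|+\|f-b\|\le2\sqrt2\,\|f\|.$$
Hence $\langle r,c'\rangle=\frac14-\frac12\|c'-r\|^2\ge\frac14-4\|f\|^2$, and therefore $\langle r+8b,c'\rangle\ge\frac14$. The right side of (3.16) equals $\frac18$, which is a contradiction. □

**Theorem 3.3.** *There is an absolute constant $\theta_0>0$ such that the following holds. Suppose that $(A_1)$–$(A_3)$ are satisfied, and that*
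$$0<\theta\le\theta_0,\qquad0<\lambda\le\frac{\sqrt{1+\theta/2}}{L}.$$
*Then the sequence $\{x_j\}$ of Algorithm 2 converges weakly to a point $\pi\in S$, and $P_S(x_j)\to\pi$ strongly.*

*Proof.* Take $\theta_0=1/(8Q)$ and $\ell^2=1+\theta/2$. For $j\ge2$, apply Lemma 3.8 with $(x,y,x',y')=(x_{j-1},y_{j-1},x_j,y_j)$ and $c'=c_j$. Then $\sigma\le\sigma_{j-1}+\sigma_j$, and so
$$-4\langle h_j,c_j\rangle\le\tfrac12(\sigma_{j-1}+\sigma_j)-\theta(\|r_j\|^2+\|c_j\|^2).$$
Put $\alpha_j=\|g_j\|^2+\frac12\sigma_{j-1}\ge0$. By (3.10), for every $w\in S$,
$$\|x_{j+1}-w\|^2+\alpha_{j+1}\le\|x_j-w\|^2+\alpha_j-\tfrac\theta2(\|r_j\|^2+\|c_j\|^2). \tag{3.17}$$
Thus $\{x_j\}$ is bounded, and $\{r_j\}$ and $\{c_j\}$ are square summable. By the Lipschitz bound, so are $\{u_j\}$, $\{v_j\}$ and $\{g_j\}$. Hence $\sum_j\sigma_j<\infty$ and $\sum_j\alpha_j<\infty$.

For $z\in C$, monotonicity and $g_j-F(x_j)\in N_C(x_j)$ give
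$$\langle F(z),z-x_j\rangle\ge\langle F(x_j),z-x_j\rangle\ge\langle g_j,z-x_j\rangle\to0.$$
Since $C$ is weakly closed, Minty's lemma shows that every weak cluster point of $\{x_j\}$ lies in $S$. The conclusion follows from (3.17) and Lemma 2.5. □

## 4. Examples

In this section, we return to the two-term direction of (1.4) and show the effect of the sign of $\Theta_j$.

**Example 4.1.** *Nonnegative parameters cannot reach $\lambda=1/L$.* Let $C=H=\mathbb R$, $W(x)=Lx$, $x_0=1$, $d_0=-L$ and $\lambda L\ge1$. Let $\Theta_j\ge0$ be arbitrary. If $x_j\ge1$ and $d_j\le0$, then $d_{j+1}\le-Lx_j$, so $y_j\le0$ and $x_{j+1}\ge x_j$. Thus $x_j\ge1$ for all $j$, although $S=\{0\}$.

**Example 4.2.** *Let $d_0=0$ and $d_{j+1}=-W(x_j)-\frac13d_j$. The resulting method converges strongly to a solution, from every starting point, on all affine problems with $C=H$ satisfying $(A_1)$–$(A_3)$ if and only if $\lambda<2/(\sqrt3L)$.* This is twice the bound of [1].

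Indeed, one iteration applies $T(\lambda A)$ to the pair $(x_j-x^*,\lambda d_j)$, where
$$T(z)=\begin{pmatrix}1-z+z^2&z/3\\-z&-1/3\end{pmatrix}.$$
The characteristic polynomial is $w^2+a_1w+a_0$, with $a_1=z-z^2-\frac23$ and $a_0=\frac{z-1}3$. We have $|a_0|<1$ on $D=D_{2/\sqrt3}$. Put
$$\Delta(z)=(1-|a_0|^2)^2-|a_1-\bar a_1a_0|^2.$$
By the Schur–Cohn test, the spectral radius of $T(z)$ is at most one when $\Delta(z)\ge0$, and less than one when $\Delta(z)>0$. On the straight part of $\partial D$,
$$\Delta(i\eta)=\tfrac1{81}\eta^2(64-32\eta^2-9\eta^4)>0,\qquad0<\eta^2\le\tfrac43.$$
On the arc, write $z=\xi+i\eta$. Then $27(1-|a_0|^2)=20+6\xi$ and
$$27(a_1-\bar a_1a_0)=12+54\xi-72\xi^2+i\eta(12-36\xi),$$
so that
$$\Delta(z)=\tfrac{16}{729}(3\xi-1)^2(4+30\xi-27\xi^2)\ge0,\qquad0\le\xi\le\tfrac2{\sqrt3}.$$
The spectral radius of $T(z)$ is continuous and subharmonic [14, Section 6.4]. By the maximum principle, it is less than one in the interior of $D$.

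Let $\lambda L<2/\sqrt3$. Then $T(z)^j\to0$ uniformly on compact subsets of $D_{\lambda L}\setminus\{0\}$. The eigenvalues $1$ and $-\frac13$ of $T(0)$ are distinct, so the powers are also uniformly bounded for $z\in D_{\lambda L}$ near $0$. Lemma 2.3, applied to the upper left entry of $T^j$, gives $x_j\to P_S(x_0)$.

Let $\lambda L\ge2/\sqrt3$, and put $z=(1+i\sqrt{11})/3$. The operator $W(x)=zx/\lambda$ on $\mathbb C$ is monotone and $L$-Lipschitz. The eigenvalues of $T(z)$ are $-1$ and $-a_0$, and neither coordinate vector is an eigenvector. For $x_0=1$, it follows that $x_j=a(-1)^j+o(1)$ with $a\ne0$.

## 5. Application

**Example 5.3.** We apply Theorems 3.1 and 3.2 to two standard unconstrained problems, each assumed to have a solution.

The first is the minimization of $\frac12\langle Ax,x\rangle-\langle a,x\rangle$, where $A$ is self-adjoint and $0\le A\le LI$. It belongs to $\mathcal A([0,L])$. The second is the bilinear game
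$$\min_u\max_v\ \langle Bv,u\rangle+\langle a,u\rangle-\langle b,v\rangle,\qquad\|B\|\le L.$$
Its operator is $W(u,v)=(Bv+a,\,b-B^*u)$, so it belongs to $\mathcal A([-iL,iL])$.

For each of these two sets $K$, the problem in Theorem 3.1(i) has the stated form. In the second case, $u$ and $v$ are the real and imaginary parts of $x$. The capacity of a segment is a quarter of its length, so we obtain the ranges in Table 1. The column for the EGM follows from Lemma 2.3 and the factor $1-z+z^2$, which has modulus less than one on $D_\ell\setminus\{0\}$ for $\ell<1$, and modulus one at $z=1$ and $z=i$.

TABLE 1. Exact ranges of $\lambda L$ for strong convergence on all solvable problems of each class, with $C=H$.

| Class | EGM | Algorithm 1 with the best direction |
|---|---|---|
| Affine monotone equations | $(0,1)$ | $(0,\,3\sqrt3/4)$ |
| Bilinear games | $(0,1)$ | $(0,2)$ |
| Convex quadratic minimization | $(0,1)$ | $(0,4)$ |

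## 6. Conclusion

We showed that no conjugate gradient-type direction, in the sense of Algorithm 1, makes the extragradient method converge on all monotone $L$-Lipschitz problems with a constant step above $3\sqrt3/(4L)$. For unconstrained affine problems this bound is exact, and it is the reciprocal of the capacity of a half-disc. These results concern admissible step sizes, and we make no claim that the larger steps give faster convergence.

For general problems under $(A_1)$–$(A_3)$, let $\lambda^*$ be the supremum of the values $\lambda L$ for which some choice of directions always gives weak convergence to a solution. Corollary 3.1 and Theorem 3.3 give
$$1<\lambda^*\le\frac{3\sqrt3}4.$$
The left inequality rests on a compactness argument and gives no numerical margin. The value of $\lambda^*$ remains open.

## References

[1] Arzuka, I.; Chaipunya, P.; Kumam, P. An extragradient method with conjugate gradient-type direction for solving variational inequalities with application. *Carpathian J. Math.* **41** (2025), no. 4, 951–957.

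[2] Arzuka, I.; Chaipunya, P.; Kumam, P. A self-adaptive subgradient extragradient method with conjugate gradient-type direction for pseudomonotone variational inequalities. arXiv:2505.03614 (2025).

[3] Azizian, W.; Scieur, D.; Mitliagkas, I.; Lacoste-Julien, S.; Gidel, G. Accelerating smooth games by manipulating spectral shapes. *Proc. AISTATS*, 2020.

[4] Cai, Y.; Oikonomou, A.; Zheng, W. Finite-time last-iterate convergence for learning in multi-player games. *Adv. Neural Inf. Process. Syst.* **35** (2022).

[5] Combettes, P. L. Quasi-Fejérian analysis of some optimization algorithms. In *Inherently Parallel Algorithms in Feasibility and Optimization and Their Applications*, 115–152. Elsevier, Amsterdam, 2001.

[6] Crouzeix, M.; Palencia, C. The numerical range is a $(1+\sqrt2)$-spectral set. *SIAM J. Matrix Anal. Appl.* **38** (2017), 649–655.

[7] Gidel, G.; Askari Hemmat, R.; Pezeshki, M.; Le Priol, R.; Huang, G.; Lacoste-Julien, S.; Mitliagkas, I. Negative momentum for improved game dynamics. *Proc. AISTATS*, 2019.

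[8] Gorbunov, E.; Loizou, N.; Gidel, G. Extragradient method: $O(1/K)$ last-iterate convergence for monotone variational inequalities and connections with cocoercivity. *Proc. AISTATS*, 2022.

[9] Halmos, P. R. Capacity in Banach algebras. *Indiana Univ. Math. J.* **20** (1971), 855–863.

[10] Iiduka, H. Three-term conjugate gradient method for the convex optimization problem over the fixed point set of a nonexpansive mapping. *Appl. Math. Comput.* **217** (2011), 6315–6327.

[11] Korpelevich, G. M. The extragradient method for finding saddle points and other problems. *Matecon* **12** (1976), 747–756.

[12] Kövari, T.; Pommerenke, Ch. On Faber polynomials and Faber expansions. *Math. Z.* **99** (1967), 193–206.

[13] Nevanlinna, O. *Convergence of Iterations for Linear Equations*. Birkhäuser, Basel, 1993.

[14] Ransford, T. *Potential Theory in the Complex Plane*. Cambridge University Press, Cambridge, 1995.

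[15] Shehu, Y. A parameter-free adaptive reflected gradient method for monotone variational inequalities. arXiv:2609.18355 (2026).

[16] Shugart, H.; Altschuler, J. M. Min-max optimization is strictly easier than variational inequalities. arXiv:2511.03052 (2025).

[17] Soe, S.; Tam, M. K.; Vetrivel, V. GRAAL for variational inequalities revisited: sharp parameter range and adaptive step sizes. arXiv:2610.34975 (2026).

[18] Upadhyaya, M.; Latafat, P.; Giselsson, P. A Lyapunov analysis of Korpelevich's extragradient method with fast and flexible extensions. arXiv:2502.00119 (2025).

[19] Zarantonello, E. H. Projections on convex sets in Hilbert space and spectral theory. In *Contributions to Nonlinear Functional Analysis*, 237–424. Academic Press, New York, 1971.
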